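\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The T-exponential of Isotropic Random Matrices with Finite Correlation Time: the Shift Formula to All Orders in the Kubo Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Lyapunov exponents of an isotropic random matrix process have been claimed to equal $w(\eta+\eta_0)-w(\eta_0)$, where $w$ is the cumulant function of the process. We show that this shift formula is the first term of an asymptotic series, and we construct the whole series. The process is assumed to split into one-dependent pieces with exponential moments and to have a small Kubo number $\eps$; it need not be Gaussian or Markov. Then $n$ terms give the exponents of all orders up to $c/\eps$ with an error $(Cn\eps)^n$ in natural units, and optimal truncation gives $e^{-c/\eps}$. In general the first two corrections cannot be omitted, and the series may diverge.

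For $\delta$-correlated processes with all exponential moments, the uncorrected formula is exact if and only if the traceless strain is Gaussian. For reversible Markov noise, $w$ gives an upper bound at every Kubo number.

{\small Keywords: Lyapunov exponents, random matrices, T-exponential, finite correlation time, spherical functions, turbulent transport}
\end{abstract}

\section{Introduction}

A linear system $\partial_tQ=QA$ with a random $N\times N$ matrix $A(t)$ governs the stretching of material lines in a smooth random flow, and hence the mixing of a passive scalar and the growth of a weak magnetic field. These problems call for the growth rates of the moments of $Q$, known as generalized Lyapunov exponents. They are rarely available, because the values of $A$ at different times do not commute.

Isotropy removes the difficulty when the noise has no memory. Products of independent isotropic matrices reduce to a single factor \cite{Newman}, processes with independent increments are described by spherical functions \cite{Gangolli}, and Gaussian white noise was treated in \cite{LeJan,GK}. For noise with memory there are formal cumulant expansions \cite{vK}, rigorous asymptotics for particular systems \cite{APW}, and a formal first correction to the isotropic Lyapunov spectrum in three dimensions \cite[Appendix B]{BF}.

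A general answer was proposed by Il'yn, Sirota and Zybin \cite{ISZ}. Let $w$ be the cumulant function of $A$, and $w^X$ that of the Iwasawa variables of $Q$. On diagonal matrices $\eta$, the function $w^X$ gives the generalized Lyapunov exponents. For isotropic $\delta$-processes they obtained, by functional integration, the \emph{shift formula}
\begin{equation}\label{shift}
w^X(\eta)=w(\eta+\eta_0)-w(\eta_0),\qquad (\eta_0)_{ij}=\frac{2i-1-N}{2}\,\delta_{ij}.
\end{equation}
It was later asserted, again as an exact identity, for processes with finite correlation time \cite{ISZ2,IKSZ}.

However, in neither setting is (\ref{shift}) exact in general. In this paper we prove the statement that replaces it. We consider isotropic processes that split into one-dependent pieces with exponential moments. This covers finite-range correlations, renewal models and the Ornstein--Uhlenbeck process. If the Kubo number $\eps$ (amplitude times correlation time) is small, then
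\[
w^X(\eta)\simeq\sum_{j<n}\bigl[w_j(\eta+\eta_0)-w_j(\eta_0)\bigr],\qquad w_0=w,
\]
with an error $(Cn\eps)^n$ in natural units, for all $n\le c/\eps$ (Theorem \ref{main}). The $w_j$ are generated by one explicit scalar equation. The estimate is uniform for $|\eta|\le c/\eps$, so it includes the high moments, to which all cumulants of $A$ contribute at the same order.

Two further results need no small parameter. Theorem \ref{delta} identifies the $\delta$-processes with all exponential moments for which (\ref{shift}) is true. Theorem \ref{markov} bounds $w^X$ in terms of $w$ for reversible Markov noise.

The idea of the main proof is to vary the speed of rotation of the Iwasawa frame, which interpolates between $w$ and $w^X$. We then expand the evolution in runs of consecutive pieces, as is done for sums of $m$-dependent scalar variables \cite{Heinrich}. Isotropy turns the average over each run into a number, although the factors in it are operators.

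\section{T-exponential and cumulant functions}

Let $N\ge2$ and $K=O(N)$, with Haar probability $dk$. For $N\ge3$ one may read $SO(N)$ throughout. The norm $|\cdot|$ is the Frobenius norm. The process $A(t)$, $t\ge0$, is real and, except in Section \ref{sdelta}, has locally integrable paths. It is isotropic: the process $kAk^T$ has the same law as $A$ for each $k\in K$.

Let $\partial_tQ=QA$, $Q(0)=\hat1$. As in \cite{ISZ}, write $Q=z\,d\,R$ with $z$ upper unipotent, $d$ positive diagonal and $R$ orthogonal, and put $X=RAR^T$. Denote by $\theta(X)$ the antisymmetric matrix that coincides with $X$ below the diagonal. Since $X=d^{-1}z^{-1}\dot z\,d+d^{-1}\dot d+\dot RR^T$, we have
\[
\partial_tR=\theta(X)R,\qquad \partial_t\ln d_i=X_{ii}.
\]
For a real matrix $\eta$ define
\[
w(\eta)=\limsup_{T\to\infty}\frac1T\ln\av{e^{\int_0^T\tr\eta A\,dt}},\qquad
w^X(\eta)=\limsup_{T\to\infty}\frac1T\ln\av{e^{\int_0^T\tr\eta X\,dt}}.
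\]
We use upper limits so that the existence of the limits need not be assumed. For diagonal $\eta$, the second average is $\av{\prod_i d_i(T)^{\eta_{ii}}}$.

To connect the two functions, take a path $a$ on $[0,T]$, a real number $h$ and $k\in K$, and solve
\begin{equation}\label{ode}
\partial_tR=h\,\theta(X)R,\qquad X=RaR^T,\qquad R(0)=k.
\end{equation}
Put
\begin{align*}
F_h(\xi;a)&=\int_K\exp\Bigl(\int_0^T\tr(\xi-h\eta_0)X\,dt\Bigr)dk,\\
W(h,\xi)&=\limsup_{T\to\infty}\frac1T\ln\av{F_h(\xi;A|_{[0,T]})}.
\end{align*}
The data $(k,a)$ and $(\hat1,kak^T)$ produce the same $X$. Hence, after averaging over an isotropic path, the integrand of $F_h$ does not depend on $k$. Thus
\[
W(0,\xi)=w(\xi),\qquad W(1,\eta+\eta_0)=w^X(\eta).
\]
We also note the scaling relation $F_h(\xi;\eps a)=F_{\eps h}(\eps\xi;a)$.

\section{The Jacobian and the symmetries}

The vector field in (\ref{ode}) is $h\sum_{i>j}X_{ij}E_{ij}R$, where $E_{ij}=e_ie_j^T-e_je_i^T$. Each field $E_{ij}R$ preserves $dk$, so the divergence is
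\[
h\sum_{i>j}[E_{ij},X]_{ij}=h\sum_{i>j}(X_{jj}-X_{ii})=-2h\tr\eta_0X.
\]
The map $k\mapsto R(T)$ therefore has the Jacobian
\begin{equation}\label{jac}
\exp\Bigl(-2h\int_0^T\tr\eta_0X\,dt\Bigr).
\end{equation}
This classical formula takes the place of the functional Jacobian of \cite{ISZ}.

\begin{lemma}\label{sym}
Let $\check a(t)=a(T-t)$.

(a) $F_h(\xi;a)=F_{-h}(\xi;\check a)$.

(b) $F_h(\iota\xi\iota;a)=F_h(\xi;a)$ for every diagonal $\iota\in K$.

(c) For diagonal $\xi$, $F_h(\xi;a)$ is a symmetric function of the $\xi_{ii}$, and $F_h(\xi;a)=F_{-h}(\xi;a^T)$.
\end{lemma}

\begin{proof}
The function $R(T-t)$ solves (\ref{ode}) for $(-h,\check a)$. Changing the integration variable from $k$ to $R(T)$ and using (\ref{jac}) gives (a). Replacing $k$ by $\iota k$ replaces $X$ by $\iota X\iota$, which gives (b).

For (c), let $h\ne0$ and let $g$ be the T-exponential of $ha$. Then $F_h(\xi;a)=\varphi_{\xi/h}(g)$, where
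\[
\varphi_\xi(g)=\int_K\prod_i d_i(kg)^{(\xi-\eta_0)_{ii}}\,dk
\]
is Harish-Chandra's spherical function. It is symmetric in the $\xi_{ii}$ and depends only on the singular values of $g$ \cite[Ch.~IV, Theorem 4.3]{Helgason}. The T-exponential of $h\check a^T$ is $g^T$, so $F_h(\xi;a)=F_h(\xi;\check a^T)$. Now apply (a). The case $h=0$ follows by continuity.
\end{proof}

We shall need the derivative of $F_h$ at $h=0$. With $a_k=kak^T$,
\[
X(t)=a_k(t)+h\int_0^t[\theta(a_k(t')),a_k(t)]\,dt'+O(h^2).
\]
By (a), the derivative equals half the difference of its values for $a$ and $\check a$. The term with $\eta_0$ cancels in this difference, and
\begin{equation}\label{dF}
\begin{split}
\partial_hF_h(\xi;a)\big|_{h=0}&=\int_K\Theta(\xi;a_k)\,e^{\int_0^T\tr\xi a_k\,dt}\,dk,\\
\Theta(\xi;a)&=\frac12\int_0^T\!\!\int_0^T\sgn(t-t')\,\tr\bigl(\xi[\theta(a(t')),a(t)]\bigr)\,dt'dt.
\end{split}
\end{equation}

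\section{Isotropic processes with finite correlation time}

Let $0=T_{-1}\le T_0<T_1<\dots$ be possibly random times. The $n$th \emph{piece}, $n\ge0$, is the path of $A$ on $[T_{n-1},T_n]$, shifted to start at time zero, together with its length $\tau_n$. We make three assumptions.

\begin{itemize}
\item[(H1)] The pieces with $n\ge1$ form a stationary sequence. For every $n$, the pieces with indices less than $n$ are independent of those with indices greater than $n$.
\item[(H2)] The joint law of the pieces is invariant under $A\mapsto kAk^T$, $k\in K$.
\item[(H3)] With $\tau=\av{\tau_1}<\infty$ and some $\kappa,\eps>0$, for all $n\ge0$,
\[
\av{e^{\kappa x_n}}\le2,\qquad x_n=\frac{\tau_n}{\tau}+\frac1\eps\int_{T_{n-1}}^{T_n}|A|\,dt.
\]
\end{itemize}
We call $\tau$ the correlation time and $\eps$ the Kubo number. The positive constants $c,c_1,C,C_0,C_1,\dots$ depend only on $N$ and $\kappa$.

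Neighbouring pieces may be strongly dependent. Any stationary isotropic process with range of dependence less than $\tau$ satisfies (H1) and (H2) with $T_n=n\tau$. So does a Harris recurrent Markov process with a rotation-invariant law and minorization, when it is cut at the regeneration times of the splitting construction \cite{Nummelin,Sigman}. For the isotropic Ornstein--Uhlenbeck process, (H3) follows from the usual drift estimate for the exponential of a small multiple of $|A|^2$.

\section{Equation for the growth rate}

From here until the statement of Theorem \ref{main} we replace $A(t)$ by $\tau A(\tau t)/\eps$, and $W$ refers to this normalized process. Thus $\av{\tau_1}=1$ and $x_n=\tau_n+\int_{T_{n-1}}^{T_n}|A|\,dt$. The functions of the original process are
\begin{equation}\label{scale}
w(\eta)=\tau^{-1}W(0,\eps\eta),\qquad w^X(\eta)=\tau^{-1}W\bigl(\eps,\eps(\eta+\eta_0)\bigr).
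\end{equation}

\subsection{Runs of pieces}

Solving (\ref{ode}) along the $n$th piece, define operators on functions on $K$ by
\[
(\Pi_nf)(k)=\exp\Bigl(-s\tau_n+\int_0^{\tau_n}\tr(\xi-h\eta_0)X\,dt\Bigr)f(R(\tau_n)),\qquad u_n=\Pi_n-1.
\]
Products of the $\Pi_n$ correspond to concatenation of pieces. By (H2), the function $\av{u_1\cdots u_\ell1}$ on $K$ is a constant. It equals
\begin{equation}\label{b}
b_\ell(s,h,\xi)=\sum_{I\subset\{1,\dots,\ell\}}(-1)^{\ell-|I|}\av{e^{-s\tau_I}F_h(\xi;A_I)},
\end{equation}
where $A_I$ is the concatenation, in order, of the pieces with indices in $I$, and $\tau_I$ is its length.

The operators $u_n$ are not small in norm, since they move the argument of $f$. Nevertheless, their products are small on the constant function.

\begin{lemma}\label{runs}
Let $h$ be real, $s$ and $\xi$ complex, $\ell\ge1$, $j\ge0$ and $M>0$. If $|s|+|\xi|\le M$ and $(\ell+j)|h|\le M$, then for any $\ell$ pieces
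\[
\sup_K\bigl|\partial_h^j(u_1\cdots u_\ell1)\bigr|\le(j!)^2\Bigl(\frac{C_0}M\Bigr)^j\prod_{i=1}^\ell\chi_i,\qquad \chi_i=C_0Mx_i\,e^{C_0Mx_i}.
\]
\end{lemma}

\begin{proof}
We may assume that all $x_i>0$, since otherwise $u_i=0$. Put $x=\sum x_i$. On the $i$th piece multiply both $A$ and $s$ by a parameter $v_i$, and let $f(v,h)$ be the resulting value of $(\Pi_1\cdots\Pi_\ell1)(k)$. At $v_i=0$ the $i$th operator is the identity, so
\[
(u_1\cdots u_\ell1)(k)=\int_{[0,1]^\ell}\partial_{v_1}\cdots\partial_{v_\ell}f\,dv.
\]
On complex matrices with $|R|\le\sqrt N+1$, the polynomial map $R\mapsto\theta(RAR^T)R$ has size and Lipschitz constant at most $C_1|A|$, with $C_1\ge1$. Set
\[
\gamma=\frac{e^{-C_1|h|x}}{3C_1},\qquad r_i=\frac{\gamma}{Mx_i},\qquad r_0=\frac{\gamma M}{Mx+\ell}.
\]
Fix $v\in[0,1]^\ell$ and take complex $v',h'$ with $|v_i'-v_i|\le r_i$ and $|h'-h|\le r_0$. Then
\[
\sum_i|h'v_i'-hv_i|\,x_i\le\sum_i\bigl(|h|r_i+r_0(1+r_i)\bigr)x_i\le2\gamma.
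\]
The solution $R$ for $(v,h)$ is orthogonal. By Gronwall's inequality, the solution for $(v',h')$ stays within $2\gamma C_1e^{C_1|h|x}=2/3$ of it. Hence $f$ is holomorphic on this polydisc. Since $|h'|\le2M$, there we have
\[
|f|\le\exp\Bigl(CM\sum_i(1+r_i)x_i\Bigr)\le e^{C(Mx+\ell)}.
\]
Cauchy's estimate gives
\[
|\partial_h^j\partial_{v_1}\cdots\partial_{v_\ell}f|\le j!\,M^{-j}(Mx+\ell)^j\,\gamma^{-\ell-j}\,e^{C(Mx+\ell)}\prod_i(Mx_i).
\]
It remains to use $(Mx+\ell)^j\le j!\,e^{Mx+\ell}$ and $\gamma^{-\ell-j}\le(3C_1)^{\ell+j}e^{C_1Mx}$.
\end{proof}

By (H1), the even pieces are mutually independent, and so are the odd ones. Let $f_i\ge0$ depend only on the $i$th piece, and write $\|f_i\|=\av{f_i^2}^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Bigl\langle\prod_if_i\Bigr\rangle\le\prod_i\|f_i\|.
\end{equation}
For small $M$, (H3) gives $\|\chi_i\|\le q:=C_2M$. Under the conditions of Lemma \ref{runs} we therefore have
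\begin{equation}\label{bb}
|\partial_h^jb_\ell|\le(j!)^2(C_0/M)^j\,q^\ell.
\end{equation}

\subsection{The truncated equations}

The equation for the growth rate is, formally, $\sum_{\ell\ge1}b_\ell=0$. We truncate it in two ways:
\[
B_L=\sum_{\ell=1}^Lb_\ell,\qquad
P_n=\sum_{\ell\ge1}\ \sum_{j<n}\frac{h^j}{j!}\,\partial_h^jb_\ell\big|_{h=0}.
\]
In both, $s$ and $\xi$ are complex, with $|s|\le M/2$ and $|\xi|\le M^2$. In $B_L$, $h$ is real, with $|h|\le M^2$ and $L|h|\le M/2$. In $P_n$, $h$ is complex, with $|h|\le M^2/n$.

We have $b_1=\av{e^y-1}$ with $y=-s\tau_1+O(M^2x_1)$, so $b_1=-s+O(M^2)$. By (\ref{bb}), the term $(\ell,j)$ of $P_n$ is at most $(C_0M)^jq^\ell$. Hence
\[
|B_L+s|\le C_3M^2,\qquad|P_n+s|\le C_3M^2.
\]
The constants $C_0,\dots,C_3$, and $C_4,C_5$ below, do not depend on $M$. We now fix $M\le1/4$ small in terms of them and $\kappa$. In particular, $q\le1/50$, $C_0M\le1/2$ and $C_3M\le1/20$.

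Let $B$ be either $B_L$ or $P_n$. Cauchy's estimate gives
\begin{equation}\label{slope}
|\partial_sB+1|\le1/5\qquad\text{for }|s|\le M/4.
\end{equation}
So $s\mapsto s+B$ is a contraction of this disc, and $B$ has exactly one zero in it. Denote the zeros by $s_L(h,\xi)$ and $s^{(n)}(h,\xi)$. They are bounded by $M/20$, real for real arguments, and holomorphic in $\xi$; the second is also holomorphic in $h$. By (\ref{slope}), if two such functions $B$ differ by at most $\delta$, their zeros differ by at most $5\delta/4$.

At $s=0$, $\xi=h\eta_0$ we have $u_i1=0$ for every $i$. Therefore
\begin{equation}\label{zero}
s_L(h,h\eta_0)=0.
\end{equation}

\subsection{The long-time limit}

\begin{lemma}\label{root}
Let $h$ and $\xi$ be real, with $|\xi|\le M^2/2$ and $|h\eta_0|\le M^2/2$. If $L\ge C$ and $L|h|\le M/2$, then
\[
|W(h,\xi)-s_L(h,\xi)|\le C\,2^{-L}\,|\xi-h\eta_0|.
\]
\end{lemma}

\begin{proof}
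Put $\mu=|\xi-h\eta_0|$. If $\mu=0$, both terms on the left vanish, so let $\mu>0$. Take a real $s$ with $|s|\le M/4$, and put
\[
G_n=(\Pi_0\cdots\Pi_n1)(\hat1),\qquad Z_n=\av{G_n}.
\]
For $i<0$ we set $\Pi_i=1$, $\chi_i=0$ and $G_i=Z_i=1$.

\emph{Step 1: decoupling.} The operators $\Pi_i$ preserve positivity, so Lemma \ref{runs} gives $|G_n-G_{n-1}|\le\chi_nG_{n-1}$. Iterating,
\[
G_n\le\sum_{j\ge0}G_{n-1-j}\,\chi_{n-j+1}\cdots\chi_n.
\]
The piece $n-j$ is absent from the $j$th term. Hence, by (H1) and (\ref{cs}), for nonnegative functions $f_i$ of single pieces,
\begin{equation}\label{dec}
\av{G_nf_{n+1}\cdots f_{n+p}}\le\prod_i\|f_i\|\ \sum_{j\ge0}q^jZ_{n-1-j}.
\end{equation}

\emph{Step 2: a scalar recursion.} Substituting $\Pi_i=1+u_i$ successively from the right, we get
\begin{equation}\label{peel}
\Pi_0\cdots\Pi_n=\sum_{\ell=0}^L\Pi_0\cdots\Pi_{n-\ell-1}\,u_{n-\ell+1}\cdots u_n+\Pi_0\cdots\Pi_{n-L-1}\,u_{n-L}\cdots u_n.
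\end{equation}
Apply this to $1$ and average. The piece $n-\ell$ is absent from the $\ell$th term. By (H1) and (H2), that term gives $Z_{n-\ell-1}$ times the constant $\av{u_{n-\ell+1}\cdots u_n1}$.

The function $u_{n-L}\cdots u_n1$ is holomorphic in $(s,\xi)$ and vanishes at $(0,h\eta_0)$. By Lemma \ref{runs} and Cauchy's estimate, it is bounded by $\Delta\,\chi_{n-L}\cdots\chi_n$, where $\Delta=\min\{1,C(|s|+\mu)\}$. By (\ref{dec}), the last term of (\ref{peel}) contributes at most $\Delta\sum_{\ell>L}q^\ell Z_{n-\ell-1}$ in modulus. Thus $y_n=Z_n/Z_{n-1}$ satisfies
\[
y_n-1=\sum_{\ell\ge1}\frac{\beta_{\ell n}}{y_{n-1}\cdots y_{n-\ell}}.
\]
Here $|\beta_{\ell n}|\le q^\ell$ always, $|\beta_{\ell n}|\le\Delta q^\ell$ for $\ell>L$, and $\beta_{\ell n}=b_\ell$ for $\ell\le L\le n$.

By induction, $|y_n-1|\le1/2$. Consequently
\[
\bigl|(y_{n-1}\cdots y_{n-\ell})^{-1}-1\bigr|\le2^\ell\sum_{i=1}^\ell|y_{n-i}-1|.
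\]
Let $\rho=\limsup|y_n-1|$ and $\delta=2^{-L}\Delta$. Since $\sum\ell(2q)^\ell\le1/4$, we get $\limsup|y_n-1-B_L|\le\rho/4+\delta$. This implies $\rho\le\frac43(|B_L|+\delta)$, and so
\[
\limsup|y_n-1-B_L|\le\tfrac13|B_L|+\tfrac43\delta.
\]
Hence $Z_n$ decays exponentially if $B_L<-2\delta$ and grows exponentially if $B_L>2\delta$.

\emph{Step 3: continuous time.} Let $m(t)=e^{-st}\av{F_h(\xi;A|_{[0,t]})}$. It is the mean of a random variable which, for $T_n\le t\le T_{n+1}$, lies between the two numbers $G_ne^{\pm C_4Mx_{n+1}}$. If $Z_n$ decays exponentially, then by (\ref{dec})
\[
\sup_tm(t)\le\sum_{n\ge-1}\av{G_ne^{C_4Mx_{n+1}}}<\infty,
\]
and so $W\le s$.

For the other direction, put $\omega_n=\tau_ne^{-C_4Mx_n}$. Then $\int_0^\infty m\,dt\ge\sum_{n\ge0}\av{G_n\omega_{n+1}}$. By (H1), (\ref{dec}) and $y_i\ge1/2$,
\[
\av{G_n\omega_{n+1}}\ge Z_{n-1}\av{\omega_{n+1}}-\av{G_{n-1}\chi_n\omega_{n+1}}\ge(1-C_5M)Z_{n-1}\ge\tfrac12Z_{n-1}.
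\]
If $Z_n$ grows, the integral diverges. Then $W\ge s$, provided that $m$ is locally bounded.

\emph{Step 4: choice of $s$.} By (\ref{zero}) and Cauchy's estimate, $|s_L|\le C\mu$. Take $s_\pm=s_L\pm C'2^{-L}\mu$, with $L$ so large that $C'2^{-L}\le1/10$. Then $|s_\pm|\le M/4$, and at these points $\delta\le C2^{-L}\mu$ with $C$ independent of $C'$. For $C'$ large, (\ref{slope}) gives
\[
\mp B_L(s_\pm)\ge\tfrac45C'2^{-L}\mu>2\delta.
\]
Step 3 at $s_+$ gives $W\le s_+$, and shows that $m$ is locally bounded for every $s$. Step 3 at $s_-$ then gives $W\ge s_-$.
\end{proof}

For independent pieces, $b_\ell=b_1^\ell$, and the equation reduces to the known one-factor relation $b_1=0$ (see \cite{Newman} and \cite[Section 6]{ISZ2} for pieces of constant length).

\section{Statistics of the T-exponential}

We now expand the root in $h$. For $n'>n$ we have $P_{n'}-P_n=O(h^n)$. Hence the coefficient $W_j(\xi)$ of $h^j$ in $s^{(n)}$ is the same for all $n>j$. Cauchy's estimate with $n=j+1$ gives
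\[
|W_j(\xi)|\le\bigl((j+1)/M^2\bigr)^j,\qquad|\xi|<M^2.
\]
At $h=0$ we may let $L\to\infty$ in Lemma \ref{root}. This gives $W_0(\xi)=W(0,\xi)$ for real $|\xi|\le M^2/2$.

Let $h\ne0$ be real with $n|h|\le c$, and take $L=\lfloor M/(2|h|)\rfloor$. The inequality $e^{-y}\le((n+1)/y)^{n+1}$, $y>0$, shows that
\begin{equation}\label{tail}
2^{-L}\le|h|\,(Cn|h|)^n.
\end{equation}
Taylor's formula and (\ref{bb}) give $|B_L-P_n|\le n!\,(C_0|h|/M)^n+2^{-L}$. Also, $s^{(n)}$ differs from $\sum_{j<n}h^jW_j$ by at most $2(n|h|/M^2)^n$. Thus the holomorphic function
\[
\Psi(\xi)=s_L(h,\xi)-\sum_{j<n}h^jW_j(\xi)
\]
satisfies $|\Psi|\le(Cn|h|)^n$ on the complex ball $|\xi|<M^2$.

By Lemma \ref{root}, $\sum h^jW_j$ is therefore the asymptotic series of $W(h,\xi)$ as $h\to0$ from either side. In particular, the $W_j$ do not depend on how the process is cut into pieces. The odd coefficients vanish whenever $W$ is even in $h$, and Lemma \ref{sym}(a),(c) gives two cases in which it is.

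By (\ref{b}) and the uniqueness of the zeros, $s_L$, $W_j$ and $\Psi$ have the symmetries in $\xi$ stated in Lemma \ref{sym}(b),(c). So the linear part of $\Psi$ at $\xi=0$ is a multiple of $\tr\xi$. It vanishes if $\tr A=0$, because $F_h$ is then unchanged when a multiple of $\hat1$ is added to $\xi$. For $|\xi|\le M^2/2$, Cauchy's estimates for the first two derivatives give
\begin{equation}\label{psi}
|\Psi(\xi)-\Psi(h\eta_0)|\le(Cn|h|)^n\bigl(|\tr\xi|+|\xi-h\eta_0|\,(|\xi|+|h|)\bigr).
\end{equation}
By (\ref{zero}),
\[
W(h,\xi)-\sum_{j<n}h^j\bigl[W_j(\xi)-W_j(h\eta_0)\bigr]=\bigl[W-s_L\bigr](h,\xi)+\Psi(\xi)-\Psi(h\eta_0).
\]
The right-hand side is bounded by Lemma \ref{root}, (\ref{tail}) and (\ref{psi}).

It remains to identify $W_1=-\partial_hP_2/\partial_sP_2$, taken at $h=0$, $s=W_0(\xi)$. Put $Z_n'=\av{\Pi_1\cdots\Pi_n1}$, with $Z_{-1}'=Z_0'=1$. Formula (\ref{peel}) with $\Pi_0=1$ and $L=n$ has no remainder. It gives the identity of formal series
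\[
\sum_{n\ge0}Z'_{n-1}\zeta^n=\frac1{\mathcal D(\zeta)},\qquad \mathcal D(\zeta)=1-\zeta-\sum_{\ell\ge1}b_\ell\,\zeta^{\ell+1}.
\]
Each coefficient may be differentiated at $h=0$, $s=W_0(\xi)$. At this point $\mathcal D(1)=0$, $|\mathcal D'(1)+1|\le1/2$, and $|\mathcal D-(1-\zeta)|\le1/12$ on $|\zeta|=2$. By Rouch\'e's theorem, $\zeta=1$ is the only zero in $|\zeta|\le2$. Let $\partial$ be $\partial_h$ or $\partial_s$. Taking the residue at the double pole of $-\partial\mathcal D/\mathcal D^2$ gives
\[
\partial Z_n'=n\,\partial P_2/\mathcal D'(1)^2+O(1),
\]
uniformly in $\xi$. Hence $W_1=-\lim\partial_hZ_n'/\partial_sZ_n'$, and the numerator is given by (\ref{dF}).

We return to the original process by (\ref{scale}), with $h=\eps$ and $w_j(\xi)=\tau^{-1}\eps^jW_j(\eps\xi)$. We have proved the following.

\begin{theorem}\label{main}
Let $A$ satisfy (H1)--(H3) with $\eps\le c$. There are functions $w_0=w,w_1,w_2,\dots$, holomorphic in the complex ball $|\xi|<c_1/\eps$, with $|w_j|\le\tau^{-1}(Cj\eps)^j$ for $j\ge1$. They are obtained by solving $\sum_\ell b_\ell=0$ for $s$ in powers of $h$, and have the following properties.

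(i) For every integer $1\le n\le c/\eps$ and every real matrix $\eta$ with $|\eta|\le c/\eps$,
\begin{multline}\label{mainest}
\Bigl|w^X(\eta)-\sum_{j<n}\bigl[w_j(\eta+\eta_0)-w_j(\eta_0)\bigr]\Bigr|\\
\le\frac{(Cn\eps)^n}{\tau}\Bigl(\eps^2|\eta|(1+|\eta|)+\eps\,|\tr\eta|\Bigr).
\end{multline}
If $\tr A=0$, the term with $\tr\eta$ can be dropped.

(ii) On diagonal matrices, each $w_j$ is a symmetric function of the entries. If $A^T$ has the same law as $A$, the $w_j$ with odd $j$ vanish on diagonal matrices. If the law of $A$ on every interval $[0,T]$ is invariant under $t\mapsto T-t$, they vanish identically.

(iii) Uniformly in the ball,
\begin{equation}\label{w1}
w_1(\xi)=\lim_{n\to\infty}\frac{\av{\Theta(\xi;A|_{[T_0,T_n]})\,e_n}}{\av{(T_n-T_0)\,e_n}},\qquad
e_n=\exp\int_{T_0}^{T_n}\bigl(\tr\xi A-w(\xi)\bigr)dt.
\end{equation}
\end{theorem}

The last bracket in (\ref{mainest}), divided by $\tau$, is the natural scale of $w^X(\eta)$. In these units the shift formula (\ref{shift}) has an error $O(\eps)$ in general, and $O(\eps^2)$ for time-reversible processes. Taking $n$ to be a small multiple of $1/\eps$ reduces the error to $e^{-c/\eps}$. To this accuracy (\ref{shift}) keeps its form, with $w$ replaced by $\sum_{j<n}w_j$.

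\section{The Lyapunov spectrum}

\subsection{The first correction}

Under (H1)--(H3), the T-exponentials of the pieces $n\ge1$ form an ergodic sequence, and the logarithms of their norms and of the norms of their inverses are integrable. By the Oseledets theorem for the exterior powers, the limits $\lambda_i=\lim t^{-1}\ln d_i(t)$ exist almost surely. By isotropy the initial frame is generic, so these are the nonrandom Lyapunov exponents in increasing order.

Write $\lambda$ for the diagonal matrix of the $\lambda_i$. Convergence in probability implies
\begin{equation}\label{jensen}
\tr\eta\lambda\le w^X(\eta)\qquad\text{for diagonal }\eta.
\end{equation}
Assume from now on in this section that $\tr A=0$. Combine (\ref{jensen}) with (\ref{mainest}), and let $\eta\to0$ along both directions of a coordinate axis. This gives
\begin{equation}\label{lam}
\Bigl|\lambda_i-\sum_{j<n}\frac{\partial w_j}{\partial\xi_{ii}}(\eta_0)\Bigr|\le\frac{\eps^2}{\tau}(Cn\eps)^n.
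\end{equation}

Let us evaluate the term $j=1$. Write $A=S+\Omega$, with strain $S=S^T$ and vorticity $\Omega=-\Omega^T$. For diagonal traceless $\xi$,
\[
\tr\xi[\theta(A(t')),A(t)]=\tr\xi[\Omega(t'),S(t)]+2\sum_{i>j}(\xi_{ii}-\xi_{jj})S_{ij}(t')S_{ij}(t).
\]
The last sum is symmetric in $t,t'$ and drops out of $\Theta$. Thus $\Theta=\tr\xi U_n$, where $U_n=\frac12\iint\sgn(t-t')[\Omega(t'),S(t)]\,dt'dt$ is symmetric and traceless. All time integrals here are over $[T_0,T_n]$.

By isotropy, $\av{U_n}=0$. Also $e_n=1+\tr\xi\bar S_n+O(|\xi|^2)$, where $\bar S_n=\int S\,dt$. The Taylor series of the ratio in (\ref{w1}) therefore begins with
\[
\frac{\av{\tr(\xi U_n)\tr(\xi\bar S_n)}}{n\tau}=\frac{2|\xi|^2}{(N-1)(N+2)}\,\frac{\av{\tr U_n\bar S_n}}{n\tau}.
\]
We used that $K$ acts irreducibly on the traceless symmetric matrices, a space of dimension $(N-1)(N+2)/2$. Next,
\[
\tr U_n\bar S_n=\iiint\sgn(t-t')\tr\bigl(S(t'')\Omega(t')S(t)\bigr)\,dt''dt'dt.
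\]
The trace is antisymmetric in $t,t''$, so this equals twice the integral of the trace over $t''<t'<t$. Since (\ref{w1}) converges uniformly, the Taylor coefficients converge. By Cauchy's estimate, the terms of $w_1$ of degree three and higher contribute $O(\eps^4/\tau)$ to its gradient at $\eta_0$. Taking $n=2$ in (\ref{lam}), we obtain the following.

\begin{corollary}
Under (H1)--(H3) with $\eps\le c$ and $\tr A=0$, the estimate (\ref{lam}) holds for $1\le n\le c/\eps$. The limit
\[
\Gamma=\lim_{n\to\infty}\frac1{n\tau}\Bigl\langle\int_{T_0<t''<t'<t<T_n}\tr\bigl(S(t'')\Omega(t')S(t)\bigr)\,dt''dt'dt\Bigr\rangle
\]
exists, and
\begin{equation}\label{Gamma}
\lambda_i=\frac{\partial w}{\partial\xi_{ii}}(\eta_0)+\frac{4(2i-1-N)}{(N-1)(N+2)}\,\Gamma+O(\eps^4/\tau).
\end{equation}
\end{corollary}

This is the order treated formally, for $N=3$, in \cite{BF}. The term with $\Gamma$ is of the same order $\eps^3/\tau$ as the first non-Gaussian term of $w$. For $N=3$ it does not affect $\lambda_2$, so the relation between $\lambda_2$ and the third cumulant found in \cite{ISZ} is correct to leading order.

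\subsection{Processes with the same cumulant function}

Place the matrices
\[
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
\]
in the upper left corner of an $N\times N$ matrix. Consider a stationary sequence of pulses of duration one, separated by independent exponential pauses of mean one. Each pulse is conjugated by an independent Haar matrix. Before conjugation, it consists of consecutive smooth scalar bumps of integral one, multiplied by the matrices of a fixed list. We compare the lists
\[
\mathrm I:\ \bigl(\eps(\sigma_3+\sigma_1)\bigr),\qquad
\mathrm{II}_\phi:\ \bigl(\eps\sigma_3,\ \phi J,\ \eps\sigma_1,\ -\phi J\bigr).
\]
These processes are smooth, bounded and isotropic. For $|\phi|\le\eps$ they satisfy (H1)--(H3) with $\tau=2$ and a fixed $\kappa$. All the lists have the same sum. With the same pauses and rotations, the integrals $\int_0^tA\,dt'$ therefore differ by a bounded amount. Hence all the processes have the same $w$ and the same large deviations.

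Let $e^{\pm r},1,\dots,1$ be the singular values of the T-exponential of one pulse. For list I, $r^2=2\eps^2$. For list $\mathrm{II}_\phi$, the identity $e^{\phi J}\sigma_1e^{-\phi J}=\sigma_1\cos2\phi+\sigma_3\sin2\phi$ gives
\[
\cosh2r=\cosh^22\eps+\sin2\phi\,\sinh^22\eps.
\]
The increments of $\ln d$ over different pulses are independent, so $\lambda_N=\frac12\int_K\ln d_N(ke^{r\sigma_3})\,dk$. This is an even analytic function of $r$. With $a=k\sigma_3k^T$ we have $\ln d_N=ra_{NN}+r^2\sum_{j<N}a_{Nj}^2+O(r^3)$, and averaging gives $\lambda_N=r^2/(N+2)+O(r^4)$. Three choices of $\phi$ are of interest, with $\eps$ small.

\begin{itemize}
\item For $\phi=\eps$, $r^2=2\eps^2+4\eps^3+O(\eps^4)$. The top exponent exceeds that of process I by $4\eps^3/(N+2)+O(\eps^4)$, in agreement with (\ref{Gamma}). No formula involving only $w$ can therefore improve on the order of the error in (\ref{lam}) with $n=1$. In particular, the exact identities asserted in \cite{ISZ2,IKSZ} fail.
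\item For $\phi=0$, $r^2=2\eps^2+\frac43\eps^4+O(\eps^6)$. Both processes are symmetric and have $\Gamma=0$, yet their top exponents differ at order $\eps^4$. The error in (\ref{Gamma}) is thus optimal.
\item For $\phi=-\pi/4$, where the Kubo number is of order one, $r=0$. All exponents vanish, although $w$ is the same as for process I. So the small Kubo number in Theorem \ref{main} cannot be dispensed with.
\end{itemize}

\subsection{Divergence of the series}

Let $N=2$ and $A=\eps k\sigma_3k^T$, where the Haar matrix $k$ is renewed at the points of a Poisson process of rate one. The functions $W_j$ do not depend on $\eps$. Since $\int_K\ln d_2(ke^{r\sigma_3})\,dk=\ln\cosh r$,
\[
\lambda_2=\int_0^\infty e^{-t}\ln\cosh(\eps t)\,dt.
\]
By the product formula for $\cosh$, the coefficient of $\eps^{2p}$ in the asymptotic series of $\lambda_2$ has modulus at least $(2p)!\,(2/\pi)^{2p}/p$.

By (\ref{lam}), the same series results from expanding $\sum_j\eps^{j+1}(\partial W_j/\partial\xi_{22})(\eps\eta_0)$. If $\sup|W_j|^{1/j}$ were $o(j)$ on some complex ball about zero, the coefficient of $\eps^n$ would be $(o(n))^n$, which is a contradiction. The growth $(Cj)^j$ in Theorem \ref{main} is therefore optimal up to the value of $C$.

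\section{Isotropic $\delta$-processes}\label{sdelta}

We now turn to the setting of \cite{ISZ}. Here $\mathcal A(t)=\int_0^tA\,dt'$ is an isotropic L\'evy process, with L\'evy measure $\nu$. We assume that it has all exponential moments, so that $\av{e^{\tr\eta\mathcal A(t)}}=e^{tw(\eta)}$. To define $w^X$, replace $A$ by its means over consecutive intervals of length $\delta$ and let $\delta\to0$. This is the Stratonovich--Marcus convention, which keeps the ordinary chain rule used in \cite{ISZ}.

Regard a matrix $a$ as a constant path on $[0,1]$. By independence and isotropy,
\[
w^X(\eta)=\lim_{\delta\to0}\delta^{-1}\ln\av{F_1(\eta+\eta_0;\mathcal A(\delta))}.
\]
Put $V_\eta(k)=\tr\eta kak^T$ and
\[
E_\eta(a)=F_1(\eta+\eta_0;a)-1-\int_K\bigl(e^{V_{\eta+\eta_0}}-e^{V_{\eta_0}}\bigr)dk.
\]
Let $Y$ be the vector field (\ref{ode}) with $h=1$. The exponent in $F_1$ is $V_\eta+\frac12YV_\eta+O(|a|^3)$. Since $Y$ has divergence $-2V_{\eta_0}$, we have $\frac12\int YV_\eta\,dk=\int V_\eta V_{\eta_0}\,dk$. So the terms of degree at most two in $E_\eta$ cancel, and $|E_\eta(a)|\le C_\eta|a|^3e^{C_\eta|a|}$. Moreover,
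\[
\av{F_1(\eta+\eta_0;\mathcal A(\delta))}=1+e^{\delta w(\eta+\eta_0)}-e^{\delta w(\eta_0)}+\av{E_\eta(\mathcal A(\delta))}.
\]
The law of $\mathcal A(\delta)$, divided by $\delta$, converges vaguely to $\nu$ away from zero. Differentiating $e^{\delta w}$ twice shows that $\delta^{-1}\av{|\mathcal A(\delta)|^2e^{p|\mathcal A(\delta)|}}$ stays bounded for each $p$. Hence
\begin{equation}\label{levy}
w^X(\eta)=w(\eta+\eta_0)-w(\eta_0)+\int E_\eta(a)\,\nu(da).
\end{equation}
For diagonal $\eta$ this is a form of the spherical L\'evy--Khintchine formula of \cite{Gangolli}. What we add is that its last term has a definite sign at $\eta=-\eta_0$.

By (\ref{jac}), the operators $(U_tf)(k)=e^{-\int_0^t\tr\eta_0X\,dt'}f(R(t))$ are isometries of $L^2(K)$. Also $\partial_tU_t1=-U_tV_{\eta_0}$. Therefore
\[
1-F_1(0;a)=\tfrac12\|U_11-1\|_{L^2}^2\le\tfrac12\int_KV_{\eta_0}^2\,dk.
\]
The matrices $\eta_0$ and $-\eta_0$ are conjugate under $K$, so $V_{\eta_0}$ has a symmetric law. Consequently
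\[
E_{-\eta_0}(a)\ge\int_K\bigl(\cosh V_{\eta_0}-1-\tfrac12V_{\eta_0}^2\bigr)dk\ge\frac1{24}\int_KV_{\eta_0}^4\,dk.
\]
Choose $k$ that diagonalizes the symmetric part of $a$, with eigenvalues $\alpha_1\le\dots\le\alpha_N$. Then $V_{\eta_0}(k)=\frac12\sum_{i<j}(\alpha_j-\alpha_i)$. So $E_{-\eta_0}(a)>0$ unless the symmetric part is a scalar matrix $\alpha\hat1$. In that case all $X_{ii}=\alpha$, and $E_\eta(a)=0$ for every diagonal $\eta$. Since a L\'evy process is Gaussian exactly when it has no jumps, we arrive at the following.

\begin{theorem}\label{delta}
For an isotropic $\delta$-process with all exponential moments, in the Stratonovich--Marcus convention, the shift formula (\ref{shift}) holds for all diagonal $\eta$ if and only if the traceless symmetric part of $\mathcal A$ is Gaussian. At $\eta=-\eta_0$, its left-hand side exceeds its right-hand side by at least $1/24$ of the fourth cumulant of $\tr\eta_0\mathcal A(1)$.
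\end{theorem}

\section{Reversible Markov processes}

At an arbitrary Kubo number $w$ does not determine $w^X$, but it can still bound it. Let $A(t)=a(y_t)$ be isotropic, with c\`adl\`ag paths and $\av{|A|}<\infty$. Here $y_t$ is a stationary reversible Markov (right) process, with invariant law $\mathsf m$ and Dirichlet form $\mathcal E$. Fix $0<\alpha<1$ and put
\[
p=1/\alpha,\qquad\gamma=4\alpha(1-\alpha),\qquad\xi=(\eta+2\alpha\eta_0)/\gamma.
\]
We may assume $w(\xi)<\infty$. For fixed $k\in K$, let $V(y)=\tr\xi k\,a(y)k^T$, and let $P_t^V$ be the Feynman--Kac semigroup with weight $\exp\int_0^tV(y_{t'})\,dt'$.

We first bound $P_t^{\gamma V}$ in $L^p(\mathsf m)$ by a standard argument (cf.\ \cite{LS}). Truncate $V$ from above. For bounded $f$, the growth rate of $(f,P_t^Vf)$ is at most $w(\xi)$, by isotropy. Such $f$ are dense, so the spectral theorem gives
\[
\int Vg^2\,d\mathsf m-\mathcal E(g,g)\le w(\xi)\int g^2\,d\mathsf m
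\]
for bounded $g$ in the domain of $\mathcal E$. For $p\ge2$ and bounded $f\ge0$ in this domain, the Stroock--Varopoulos inequality \cite{Var,LS} states that $\mathcal E(f,f^{p-1})\ge\gamma\,\mathcal E(f^{p/2},f^{p/2})$. Hence $f_t=P_t^{\gamma V}f$ satisfies
\[
\frac1p\,\partial_t\!\int f_t^p\,d\mathsf m=-\mathcal E(f_t,f_t^{p-1})+\gamma\int Vf_t^p\,d\mathsf m\le\gamma w(\xi)\int f_t^p\,d\mathsf m.
\]
So $\|P_t^{\gamma V}\|_{L^p\to L^p}\le e^{t\gamma w(\xi)}$. The case $p<2$ follows by duality, and monotone convergence removes the truncation.

Now work in $L^p(\mathsf m\times dk)$. Let $\mathcal P$ act as $P_\delta^{\gamma V}$ for each $k$. Let
\[
(\mathcal Uf)(y,k)=e^{-2\alpha\int_0^\delta\tr\eta_0X\,dt}f(y,R(\delta)),
\]
where (\ref{ode}) is solved with $h=1$ along the constant path $a(y)$. By (\ref{jac}), $\mathcal U$ is an isometry. With $\delta=T/n$ we get
\[
\iint(\mathcal P\mathcal U)^n1\,d\mathsf m\,dk\le e^{T\gamma w(\xi)}.
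\]
The left-hand side is the mean of an exponential in which the frame is driven by the step process $A(\delta\lceil t/\delta\rceil)$. This process tends to $A$ in $L^1[0,T]$ along each path. So the frame converges uniformly, and the exponent tends to $\int_0^T\tr(\gamma\xi-2\alpha\eta_0)X\,dt=\int_0^T\tr\eta X\,dt$. Fatou's lemma gives $w^X(\eta)\le\gamma w(\xi)$.

If $y_t$ is ergodic, (\ref{jensen}) holds as before. We insert $\eta=\gamma\xi-2\alpha\eta_0$ into it, divide by $\gamma$, and let $\alpha\to0$ at fixed diagonal $\xi$. This proves both parts of the following.

\begin{theorem}\label{markov}
For isotropic reversible Markov noise as above, and for every real $\eta$,
\[
w^X(\eta)\le\inf_{0<\alpha<1}4\alpha(1-\alpha)\;w\!\left(\frac{\eta+2\alpha\eta_0}{4\alpha(1-\alpha)}\right).
\]
If the noise is ergodic, the Lyapunov spectrum satisfies
\begin{equation}\label{rate}
\sup_{\xi\ \mathrm{diagonal}}\bigl(\tr\xi\lambda-w(\xi)\bigr)\le\tfrac12\tr\eta_0\lambda.
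\end{equation}
\end{theorem}

The left-hand side of (\ref{rate}) is the rate function of the diagonal elements used in \cite{IKSZ}. For traceless Gaussian white noise, $w=D|\xi|^2$ on traceless diagonal $\xi$ and $\lambda=2D\eta_0$, and (\ref{rate}) becomes an equality. A related idea is the identity between Lyapunov exponents and Fisher information in \cite{BBP}.

\section{Conclusion}

For isotropic processes satisfying (H1)--(H3) with a small Kubo number, the growth rates of the moments of orders up to $c/\eps$ are given, with exponentially small error, by one scalar equation built from the run averages (\ref{b}). Its solution (\ref{mainest}) keeps the shift by $\eta_0$ discovered in \cite{ISZ}, but the cumulant function acquires corrections. The first correction (\ref{w1}) records the order in time of strain and rotation, which $w$ cannot see. In a traceless process it changes the Lyapunov spectrum through the three-time correlator in (\ref{Gamma}).

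Among $\delta$-processes with all exponential moments, the uncorrected formula for the generalized Lyapunov exponents is exact only for Gaussian traceless strain. At a Kubo number of order one it can fail completely, while for reversible Markov noise the bounds of Theorem \ref{markov} remain valid.

\end{document}
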